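# Model-Free Exponential Consensus of Stabilizable Linear Agents with Heterogeneous Matching Uncertainties of Linear Growth on Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus of linear agents whose common dynamics $(A,B)$ are stabilizable but unknown, and which carry different matching uncertainties of at most linear growth. The graph is directed and may vary without dwell time. Its weights are bounded, and at almost every instant it contains a spanning tree with weights bounded away from zero. One explicit, smooth, memoryless, time-varying protocol is shown to achieve exact exponential consensus for all such networks. Each agent uses only its summed relative state and its own clock; the clocks have equal rates but need not be synchronized. If the agents carry distinct labels, their input channels may also contain different unknown invertible matrices. Stabilizability is necessary, and so is a spanning tree when the graph is constant. The gains are very large, and the inputs may grow exponentially. For uncertainty bounds that are uniform in time, a variant using the norm of the agent's own state has linearly bounded inputs. Extensions cover a leader with an exponentially bounded unknown input and, with practical convergence, bounded non-matching disturbances and noise.

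## 1 Introduction

Consensus is a basic problem of cooperative control, in which a group of agents must bring their states together by means of local measurements. For integrator agents, the role of the communication graph was clarified in [2–5]. For general linear agents, a central question has been how much the designer must know about the network and the agents.

Li, Duan and Lewis [1] considered the agents $\dot x_i=Ax_i+B[u_i+f_i(x_i,t)]$, whose nonidentical uncertainties satisfy $\|f_i\|\le d_i+e_i\|x_i\|$. Their main result [1, Section 3.2] is a continuous adaptive protocol that needs neither $d_i,e_i$ nor the Laplacian spectrum. It makes the consensus error uniformly ultimately bounded on a fixed, connected, undirected graph. The protocol is computed from $(A,B)$, and each agent measures $\|x_i\|$ as well as relative states. Directed and switching graphs were left open.

Fully distributed protocols for directed graphs were subsequently given in [6], with robust versions in [7,8]. Adaptive protocols that reach a prescribed local disagreement level under bounded disturbances appear in [9,10]. All these designs use the agent model. Data-driven designs replace the model by collected trajectories; see [11]. Other works avoid a model by restricting its structure. Funnel coupling gives exact synchronization of scalar or fully actuated heterogeneous agents on undirected graphs [12], and output synchronization for relative degree one with known gain matrices [13]. Nonidentical unknown control signs are handled in [14] for single and double integrators.

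This paper shows that the problem of [1] can be solved exactly without the agent model, absolute measurements or adaptation. We construct a protocol that depends only on the state and input dimensions. For every stabilizable $(A,B)$, all matching uncertainties of linear growth, and every time-varying digraph that is rooted in the sense of Assumption 2, it yields
$$
\|x_i(t)-x_j(t)\|\le Me^{-\lambda t},\qquad t\ge0 .
$$
The constants $M$ and $\lambda>0$ depend on the network and the initial state, and $M$ grows almost linearly with the latter. Any rate strictly below the limit set by the uncontrollable modes can also be prescribed. The costs are explicit time dependence and very high gains, which are discussed in Remark 2.

Several ingredients come from the control of a single plant. Trying a dense family of gains is Mårtensson's idea [15], and switching versions appear in [16,17]. Shrinking error bounds, and static gains that change sign as the error grows, belong to funnel control [18]. Treating the behavior on a small shrinking ball as a perturbation is familiar from quantized control [19].

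Compared with those works, a leaderless network presents two further difficulties. First, agents that exchange no controller variables cannot agree on which gain to try. We assign the candidate gains to nested shells in the measurement space, and show that one suitable shell confines the whole network without such agreement. Second, the inputs move the common state, which enlarges the uncertainties that they must dominate. We control this effect by a maximum principle for a projection of the states. To the best of our knowledge, exact consensus under the present assumptions has not been published before.

Section 2 gives the notation and a graph lemma. Leaderless consensus is treated in Section 3 and leader-follower consensus in Section 4. Section 5 deals with non-matching disturbances and noise. Section 6 contains two examples, and Section 7 concludes.

## 2 Notation and Graph Theory

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbf R^n$ and $N\ge2$, let
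$$
\|x\|_\infty=\max_i\|x_i\|,\qquad E(x)=\max_{i,j}\|x_i-x_j\| .
$$
We call $E(x)$ the consensus error. Given another norm $|\cdot|$ on $\mathbf R^n$, we write $D(x)=\max_{i,j}|x_i-x_j|$. Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere.

A weighted digraph is described by a nonnegative matrix $[a_{ij}]$ with zero diagonal, where $a_{ij}$ is the weight of the edge from $j$ to $i$. It is called *$\theta$-rooted* if the edges of weight at least $\theta$ contain a directed spanning tree.

The following lemma is a quantitative form of known results [5,20]. We prove it because the polynomial dependence on $\theta$ is needed later.

**Lemma 1** Let $[b_{ij}(t)]$ be measurable, with row sums at most $1$, and $\theta$-rooted for almost every $t$, where $0<\theta\le1$. Let $\kappa(t)>0$ be continuous, let $v_i$ be locally integrable, and let $\dot s_i=\kappa\sum_jb_{ij}(s_j-s_i)+v_i$. Then, for any norm,
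$$
D(s(t))\le2e^{-\gamma\int_0^t\kappa}D(s(0))+2\int_0^te^{-\gamma\int_r^t\kappa}D(v(r))\,dr, \tag{1}
$$
where $\gamma=N^{-2}\beta^{N^2}$ and $\beta=\theta/(eN^N)$.

**Proof** After a change of time, we may take $\kappa=1$. Let $\mathcal L(t)$ be the Laplacian of $[b_{ij}(t)]$, and let $W(t,r)$ be the transition matrix of $-\mathcal L$. Its rows sum to one. Since $I-\mathcal L\ge[b_{ij}]$ entrywise, the Peano–Baker series of $e^{t-r}W(t,r)$ gives
$$
W(t,r)\ge e^{-(t-r)}\Big(I+\int_r^t[b_{ij}]\Big).
$$
In particular, $W$ is stochastic and does not increase $D$.

There are at most $N^N$ directed spanning trees. Hence, in each unit interval, some tree has all its weights at least $\theta$ on a set of measure at least $N^{-N}$. The transition matrix over that interval has entries at least $\beta$ on the diagonal and on the edges of this tree.

Among $N^2$ consecutive unit intervals starting at $r$, at least $N$ have trees with the same root $j$. Put $S_l=\{i:W(r+l,r)_{ij}\ge\beta^l\}$. Then $S_0=\{j\}$ and $S_{l-1}\subseteq S_l$. If the $l$-th tree has root $j$ and $S_{l-1}$ misses a node, an edge of that tree leaves $S_{l-1}$, so the inclusion is strict. Thus every entry in column $j$ of $W(r+N^2,r)$ is at least $\beta^{N^2}$.

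A stochastic matrix with such a column multiplies $D$ by at most $1-\beta^{N^2}$. Therefore $W(t,r)$ multiplies $D$ by at most
$$
(1-\beta^{N^2})^{\lfloor(t-r)/N^2\rfloor}\le2e^{-\gamma(t-r)} .
$$
Variation of constants yields (1). ∎

## 3 Model-Free Robust Leaderless Consensus

The agents are
$$
\dot x_i=Ax_i+B[G_iu_i+f_i(x,t)],\qquad i=1,\dots,N, \tag{2}
$$
where $x_i\in\mathbf R^n$, $u_i\in\mathbf R^p$, $B\ne0$ and $G_i\in\mathbf R^{p\times p}$. Throughout, the functions $f_i$ are continuous in $x$ and measurable in $t$. Agent $i$ has access to
$$
z_i=\sum_{j}a_{ij}(t)(x_i-x_j),\qquad \tau_i=t+t_i, \tag{3}
$$
where $\tau_i$ is its clock and the offsets $t_i\in[0,T]$ are unknown. The designer chooses a rate $\alpha\ge0$.

**Assumption 1** The pair $(A+\alpha I,B)$ is stabilizable.

**Assumption 2** The weights are measurable, and there are constants $\bar a\ge\underline a>0$ such that $a_{ij}(t)\le\bar a$ and $[a_{ij}(t)]$ is $\underline a$-rooted for almost every $t$. The root may change with time.

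**Assumption 3** Each $G_i$ is invertible. Agent $i$ knows a positive integer $\ell_i$, its label. If $\ell_i=\ell_j$, then $G_i$ is a positive multiple of $G_j$.

**Assumption 4** There is $d\ge1$ such that $\|f_i(x,t)\|\le d(e^{dt}+\|x\|_\infty)$ for all $i,x,t$.

With distinct labels, such as serial numbers, Assumption 3 requires only invertibility. If the $G_i$ differ only by positive factors, all labels can be $1$ and the agents are anonymous. The setting of the adaptive theorem of [1] is the special case with $\alpha=0$, $G_i=I$ and a constant connected undirected graph.

We refer to $A,B,G_i,\ell_i,N,\underline a,\bar a,d,T,\alpha$ as the *data*. Of these, agent $i$ knows only $\alpha$ and $\ell_i$. The letter $C$ denotes constants that depend only on the data and may change from line to line.

### 3.1 Distributed Protocol Using Only Relative States

Fix $\varepsilon\in[0,1]$; exact consensus corresponds to $\varepsilon=0$. For integers $m\ge1$ and for $\tau\ge0$, define the radii and amplitudes
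$$
\psi_m(\tau)=m!\,\big(e^{-(\alpha+1/m)\tau}+\varepsilon\big),\qquad U_m(\tau)=(m!)^m(1+\ln m)^\tau . \tag{4}
$$
They satisfy
$$
\psi_{m-1}\le\psi_m/m,\qquad U_{m-1}\le U_m/m,\qquad m\ge2. \tag{5}
$$

The candidate gains are taken from Halton's sequence [21]. If $m=\sum_lm_l\pi^l$ is the expansion of $m$ in a prime base $\pi$, put $R_\pi(m)=\sum_lm_l\pi^{-l-1}\in[0,1)$. Number the entries of a $p\times n$ matrix by $j=1,\dots,np$. Let $K_{m,\ell}$ have $j$-th entry $2R_\pi(m)-1$, where $\pi$ is the $((\ell-1)np+j)$-th prime. Note that $\|K_{m,\ell}\|\le\sqrt{np}$.

Let $\chi:\mathbf R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Write $\chi_m=\chi(\|y\|/\psi_m(\tau))$ and $\chi_0=0$. The proposed protocol is
$$
u_i=\Phi_{\ell_i}(\tau_i,z_i),\qquad
\Phi_\ell(\tau,y)=-\sum_{m=1}^\infty(\chi_m-\chi_{m-1})\frac{U_m(\tau)}{\psi_m(\tau)}K_{m,\ell}\,y . \tag{6}
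$$
The weights $\chi_m-\chi_{m-1}$ are nonnegative and sum to one, and at most two of them are nonzero at any point. The sum is locally finite. Hence $\Phi_\ell$ is smooth, and it is odd in $y$. On the shell $2\psi_{m-1}\le\|y\|\le\psi_m$, it is a linear feedback with gain proportional to $K_{m,\ell}$.

Three lemmas prepare the analysis. The first constructs a sliding subspace in the usual way [22] and shows that the candidates often approximate the associated gains.

**Lemma 2** Suppose that Assumptions 1 and 3 hold. There are an inner product $\langle\cdot,\cdot\rangle$ with norm $|\cdot|\ge\|\cdot\|$, and constants $\sigma,g_1,\dots,g_N,C_*>0$ and $c\in(0,1)$, all depending only on the data, with the following properties. Here $\Pi$ is the orthogonal projection onto $\operatorname{im}B$ for this inner product.

i) For all $\eta\in\ker\Pi$,
$$
\langle\eta,A\eta\rangle\le-(\alpha+2\sigma)|\eta|^2. \tag{7}
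$$

ii) For every integer $q\ge2$, there is an integer $m\in[q,q+\sqrt q]$ such that
$$
\|BG_iK_{m,\ell_i}-g_i\Pi\|\le C_*m^{-c},\qquad i=1,\dots,N. \tag{8}
$$

**Proof** Choose $F$ such that $A+BF+\alpha I$ is Hurwitz. Let $Q\ge I$ be a strict Lyapunov matrix for it, and set $\langle x,y\rangle=x^TQy$. Then $\langle x,(A+BF)x\rangle\le-(\alpha+2\sigma)|x|^2$ for some $\sigma>0$. For $\eta\in\ker\Pi$ we have $\langle\eta,BF\eta\rangle=0$, which gives (7).

For each label $\ell$ in use, pick an agent $j$ with that label. Let $K_\ell^*$ be a positive multiple of $G_j^{-1}B^\dagger\Pi$ whose entries lie in $(-1,1)$, where $B^\dagger$ is the pseudoinverse. Since $BB^\dagger\Pi=\Pi$, Assumption 3 gives $BG_iK^*_{\ell_i}=g_i\Pi$ with $g_i>0$ for every $i$.

Let $\pi_1,\dots,\pi_J$ be the distinct primes attached to the labels in use, and put $c=1/(2J)$. Let $l_j\ge0$ be the largest integer with $\pi_j^{l_j}\le q^c$. Divide $[0,1)$ into $\pi_j^{l_j}$ equal half-open intervals. The interval containing $R_{\pi_j}(m)$ is determined by the residue of $m$ modulo $\pi_j^{l_j}$, and every interval corresponds to some residue.

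These moduli are pairwise coprime, and their product is at most $\sqrt q$. By the Chinese remainder theorem, some $m\in[q,q+\sqrt q]$ realizes any prescribed residues. We can therefore place every entry of every $K_{m,\ell_i}$ within $2\pi_j^{-l_j}\le2\pi_jq^{-c}$ of the corresponding entry of $K^*_{\ell_i}$. Since $m\le2q$, (8) follows. ∎

An integer $m\ge2$ satisfying (8) is called *good*. From now on, $D$ refers to the norm of Lemma 2. The next lemma describes the protocol on the entire ball bounded by a good shell. The noise $w$ in it is zero until Section 5.

**Lemma 3** Let $m$ be good and let $y=z+w$, where $\|z\|\le\psi_m(\tau)/2$ and $\|w\|\le\psi_m(\tau)/m$. Put $u=\Phi_{\ell_i}(\tau,y)$ and $k=g_iU_m(\tau)/\psi_m(\tau)$. Then $\|u\|\le2\sqrt{np}\,U_m(\tau)$ and, with $\lambda=1-\chi_{m-1}\in[0,1]$,
$$
|BG_iu+\lambda k\Pi z|\le Cm^{-c}U_m(\tau),\qquad |BG_iu+k\Pi z|\le Cm^{-c}U_m(\tau). \tag{9}
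$$
The same holds for any positive amplitudes satisfying (5).

**Proof** Since $\|y\|\le\psi_m$, all terms of (6) with index above $m$ vanish. The term with index $j$ vanishes unless $\|y\|<2\psi_j$, so its norm is at most $2\sqrt{np}\,(\chi_j-\chi_{j-1})U_j$. This proves the bound on $u$. By (5), the terms with $j<m$ together contribute at most $CU_m/m$.

The remaining term is $-\lambda(U_m/\psi_m)K_{m,\ell_i}y$. By (8), its product with $BG_i$ differs from $-\lambda k\Pi y$ by at most $Cm^{-c}U_m$. Moreover, $k|\Pi w|\le CU_m/m$. This proves the first inequality in (9).

If $\lambda\ne1$, then $\|y\|<2\psi_{m-1}$, so $\|z\|\le3\psi_m/m$. Hence $(1-\lambda)k|\Pi z|\le CU_m/m$ in all cases, which gives the second inequality. ∎

For a given $m$, we abbreviate
$$
\psi=\psi_m(t),\qquad\Lambda=(1+\ln m)^T,\qquad h=\frac{e^{-(\alpha+1)T}}{2+2N\bar a}.
$$

**Lemma 4** Suppose that Assumptions 1–3 hold. For each $C_0\ge1$ there is $m_0$, depending only on $C_0$ and the data, such that the following holds for $m\ge m_0$ and $\delta=C_0\Lambda m^{-c}$. On an interval $[0,t^*]$, let
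$$
\dot x_i=Ax_i-\sum_jk_{ij}a_{ij}\Pi(x_i-x_j)+v_i+\omega_i,\qquad v_i\in\operatorname{im}B, \tag{10}
$$
with measurable $k_{ij},v_i,\omega_i$. Assume that, for some continuous function $k(t)$,
$$
\frac m{C_0}\le k\le k_{ij}\le C_0\Lambda k,\quad |v_i|\le\delta k\psi,\quad|\omega_i|\le\delta\psi,\quad D(x(0))\le\delta\psi(0). \tag{11}
$$
If $D(x)\le h\psi$ on $[0,t^*]$, then $D(x)\le h\psi/2$ on $[0,t^*]$.

**Proof** In this proof, $C$ may also depend on $C_0$. By (4),
$$
\psi(r)\le e^{(\alpha+1/m)(t-r)}\psi(t),\qquad r\le t. \tag{12}
$$
Let $s_i=\Pi x_i$, $\kappa=N\bar aC_0\Lambda k$ and $b_{ij}=k_{ij}a_{ij}/\kappa$. Then
$$
\dot s_i=\kappa\sum_jb_{ij}(s_j-s_i)+\tilde v_i,\qquad\tilde v_i=\Pi Ax_i+v_i+\Pi\omega_i .
$$
We have $\delta k\ge1$, and $k\ge1$ for large $m$. Hence
$$
D(\tilde v)\le C\psi+2\delta k\psi+2\delta\psi\le C\delta k\psi .
$$

Lemma 1 applies with $\theta=\underline a/(N\bar aC_0\Lambda)$. Its decay coefficient is $\gamma\kappa=bk$, with a constant $b\ge\Lambda^{-N^2}/C$. Since $\Lambda$ is a fixed power of $1+\ln m$ and $k\ge m/C_0$, we have $bk\ge2(\alpha+1)$ for large $m$. Then (1) and (12) give
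$$
D(s(t))\le2\delta\psi(t)+C\delta\psi(t)\int_0^tk(r)e^{-\frac b2\int_r^tk}\,dr\le C\Lambda^{N^2}\delta\psi(t), \tag{13}
$$
because the integral is at most $2/b$.

Next, fix $i,j$ and let $\eta=(I-\Pi)(x_i-x_j)$. The coupling terms and the $v_i$ lie in $\operatorname{im}B$, so
$$
\dot\eta=(I-\Pi)\big[A\eta+A(s_i-s_j)+\omega_i-\omega_j\big].
$$
By (7) and (13),
$$
\tfrac{d}{dt}|\eta|\le-(\alpha+2\sigma)|\eta|+C\Lambda^{N^2}\delta\psi .
$$
For $m\ge1/\sigma$, integration together with (12) and $|\eta(0)|\le\delta\psi(0)$ yields $|\eta|\le C\Lambda^{N^2}\delta\psi$. Adding (13), we obtain
$$
D(x)\le C\Lambda^{N^2+1}m^{-c}\psi .
$$
The coefficient tends to zero as $m\to\infty$, which proves the lemma. ∎

We can now state the main result.

**Theorem 1** Suppose that Assumptions 1–4 hold, let $\varepsilon\in[0,1]$, and put $X=1+\|x(0)\|_\infty$. There is an integer $m$, depending only on $X$ and the data, such that every maximal solution of (2) under (6) is defined on $[0,\infty)$ and satisfies
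$$
E(x(t))\le m!\,\big(e^{-(\alpha+1/m)t}+\varepsilon\big) \tag{14}
$$
and $\|u_i(t)\|\le2\sqrt{np}\,U_m(t+T)$. For every $\vartheta>0$,
$$
m!\le C_\vartheta X^{1+\vartheta}, \tag{15}
$$
where $C_\vartheta$ depends only on $\vartheta$ and the data. In particular, for $\varepsilon=0$ the agents reach exact consensus at an exponential rate greater than $\alpha$.

**Proof** Let $m_0\ge2$ be a sufficiently large integer. All requirements on it below involve only the data. Let $q\ge m_0$ be the least integer with $(q-1)!\ge X$, and choose a good $m\in[q,q+\sqrt q]$.

If $q=m_0$, then (15) is immediate. Otherwise $(q-2)!<X$, and
$$
m!\le(q-2)!\,(2q)^{\sqrt q+2}\le C_\vartheta\big((q-2)!\big)^{1+\vartheta},
$$
which again gives (15).

Since $X\le(m-1)!$, we have $D(x(0))\le C\psi(0)/m<h\psi(0)$. Let $[0,t^*]$ be any interval on which the solution exists and $D(x)\le h\psi$. We show in three steps that $D(x)\le h\psi/2$ there.

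*Step 1: the closed-loop dynamics.* Write $U=U_m(t)$. For $\tau\in[t,t+T]$,
$$
e^{-(\alpha+1)T}\psi\le\psi_m(\tau)\le\psi,\qquad U\le U_m(\tau)\le\Lambda U. \tag{16}
$$
By the choice of $h$, both $\|z_i\|$ and $\|x_i-x_j\|$ are at most $\psi_m(\tau)/2$ for all such $\tau$. Set
$$
k_{ij}=g_i\frac{U_m(\tau_i)}{\psi_m(\tau_i)},\qquad k=\big(\min_ig_i\big)\frac U\psi .
$$
Then $m/C\le k\le k_{ij}\le C\Lambda k$. Lemma 3 gives two forms of the dynamics:
$$
\dot x_i=Ax_i-\sum_j\lambda_{ij}k_{ij}a_{ij}\Pi(x_i-x_j)+Bf_i+\rho_i, \tag{17}
$$
$$
\dot x_i=Ax_i-\sum_jk_{ij}a_{ij}\Pi(x_i-x_j)+Bf_i+\rho_i'. \tag{18}
$$
Here $\lambda_{ij}\in[0,1]$, the vectors $\rho_i,\rho_i'$ lie in $\operatorname{im}B$, and $|\rho_i|,|\rho_i'|\le C\Lambda m^{-c}U$. At present $k_{ij}$ and $\lambda_{ij}$ do not depend on $j$, but this will not be used.

*Step 2: the size of the uncertainties.* Let
$$
Y=\max_i|\Pi x_i|+\max_i|(I-\Pi)x_i|\ \ge\ \|x\|_\infty .
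$$
Each maximum is absolutely continuous, and its derivative agrees almost everywhere with that of any term attaining it. If $i$ attains the first maximum, then $\langle\Pi x_i,\Pi(x_i-x_j)\rangle\ge0$ for all $j$. Thus the coupling in (17) cannot increase the first maximum, and it does not enter the second. Assumption 4 now gives
$$
\dot Y\le C_1Y+Ce^{dt}+C\Lambda m^{-c}U,
$$
where $C_1$ depends only on the data.

We have $U(t)=U(0)e^{\mu t}$, with $\mu=\ln(1+\ln m)$ and $U(0)\ge mX$. Take $m_0$ so large that $\mu\ge\max\{C_1+1,d\}$. Then
$$
e^{dt}\le U/m,\qquad e^{C_1t}Y(0)\le CU/m,\qquad\int_0^te^{C_1(t-r)}U(r)\,dr\le U(t).
$$
Gronwall's inequality and Assumption 4 therefore yield
$$
Y\le C\Lambda m^{-c}U,\qquad\|f_i\|\le C\Lambda m^{-c}U. \tag{19}
$$

*Step 3: confinement.* Equation (18) has the form (10), with $v_i=Bf_i+\rho_i'$ and $\omega_i=0$. Since $U=k\psi/\min_ig_i$, Steps 1 and 2 show that (11) holds with a constant $C_0$ depending only on the data. For large $m_0$, Lemma 4 gives $D(x)\le h\psi/2$ on $[0,t^*]$.

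Consequently, there is no first time at which $D(x)=h\psi$, and all the above estimates hold on the maximal interval of existence. By (19), that interval is $[0,\infty)$. Finally, $E\le D\le\psi$ gives (14), and Lemma 3 gives the input bound. ∎

**Remark 1** Take $\alpha=\varepsilon=0$ and all labels equal to $1$. Then the single function $\Phi_1$ works for every network of the given dimensions covered by the adaptive theorem of [1], and it replaces the residual set by $\{0\}$. No agent ever learns which indices are good. An agent whose measurement lies in an inner shell may keep using a destabilizing gain, but by (5) its error and its input are both small on the scale of the good shell.

**Remark 2** Theorem 1 concerns the information needed for consensus, and its constants are far too large for direct implementation. The estimate (14) does not assert Lyapunov stability, since $m!$ does not vanish with the initial error. The inputs and the common trajectory are only shown to grow at most exponentially, even when the uncertainties are small. Sections 3.2 and 3.3 address this last point.

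The next result shows which features of Theorem 1 cannot be avoided. In it, a *relative protocol* is any law $u_i=\phi_i(t,z_i)$ that is continuous, locally Lipschitz in $z_i$, and satisfies $\phi_i(t,0)=0$.

**Proposition 1**

i) If Assumption 1 fails, there is an initial state from which no inputs achieve $e^{\alpha t}E(x(t))\to0$.

ii) If the graph is constant and has no directed spanning tree, no relative protocol achieves consensus for all constant $f_i$.

iii) For any $a>1$, any graph and any relative protocol, the scalar agents $\dot x_i=u_i+|x_i|^a$ have solutions that escape in finite time.

iv) Let $\dot x_1=u_1+ax_1$ and $\dot x_2=u_2$ be scalar agents with $a_{21}=1$ and $a_{12}=0$. If one relative protocol achieves consensus for all $a>0$ and all initial states, then $M(t)=\max_{|z|\le1}|\phi_2(t,z)|$ is not bounded by any exponential function of $t$.

**Proof** i) By the Hautus test, there is $v\ne0$ with $v^*B=0$, $v^*A=\zeta v^*$ and $\operatorname{Re}\zeta\ge-\alpha$. For all inputs, $v^*(x_1-x_2)(t)=e^{\zeta t}v^*(x_1-x_2)(0)$.

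ii) There are two disjoint nonempty node sets $V_1,V_2$, neither of which receives an edge from outside itself. Choose $v$ with $Bv\ne0$. Starting from the same state, compare the case $f=0$ with the case where $f_i=v$ on $V_1$ and $f_i=0$ elsewhere. By uniqueness, the states in $V_2$ are unchanged, and those in $V_1$ are shifted by the solution of $\dot y=Ay+Bv$, $y(0)=0$. Consensus in both cases would give $y\to0$ and hence $\dot y\to Bv\ne0$, a contradiction.

iii) From equal positive initial states, all agents follow $\dot x=x^a$.

iv) Let $x_1(0)=1$, so that $x_1=e^{at}$. After some time $t_0$ we have $|z_2|\le1$, and hence $e^{at}-1\le x_2(t_0)+\int_{t_0}^tM$. Since $a$ is arbitrary, the claim follows. ∎

### 3.2 Distributed Protocol with Linearly Bounded Inputs

The inputs of the adaptive protocol in [1] are bounded by a multiple of $1+\|x_i\|$. If each agent measures $\|x_i\|$, as it does there, a bound of the same form is compatible with exact model-free consensus. Let $\nu\in\{0,1\}$, and let agent $i$ use (6) with $U_m(\tau_i)$ replaced by
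$$
U_{m,i}=m!\,(m!+\nu\|x_i\|). \tag{20}
$$
For $\nu=0$, this protocol still uses only relative states.

**Theorem 2** Suppose that Assumptions 1–3 hold and that $\|f_i(x,t)\|\le d(1+\nu\|x\|_\infty)$. Under (6) with the amplitudes (20), all maximal solutions are defined on $[0,\infty)$. There is an integer $m$, depending only on $X$ and the data, for which (14) and (15) hold and
$$
\|u_i\|\le2\sqrt{np}\;m!\,(m!+\nu\|x_i\|).
$$
In particular, for $\nu=\varepsilon=0$, exact exponential consensus is achieved with bounded inputs under all bounded matching uncertainties.

**Proof** Choose $m$ and $[0,t^*]$ as in the proof of Theorem 1, and put $U=\min_iU_{m,i}$. Since $\|x_i-x_j\|\le\psi\le2\,m!$, we have
$$
U\le U_{m,i}\le3U,\qquad U/\psi\ge m!/2,\qquad\|f_i\|\le3dU/m! .
$$
The amplitudes (20) satisfy (5). Lemma 3 therefore gives the input bound and (18), with $k_{ij}=g_iU_{m,i}/\psi_m(\tau_i)$ and $|\rho_i'|\le Cm^{-c}U$.

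Thus (11) holds for the continuous function $k=(\min_ig_i)U/\psi$, with $v_i=Bf_i+\rho_i'$, $\omega_i=0$ and $C_0$ depending only on the data. By Lemma 4, $D(x)$ never reaches $h\psi$. Along the solution, $\|\dot x\|_\infty$ is then bounded by an affine function of $\|x\|_\infty$, which excludes finite escape. ∎

**Remark 3** For $\varepsilon>0$, the scalar gains $U_{j,i}/\psi_j$ in use are at most $(m!+\nu\|x_i\|)/\varepsilon$. For $\varepsilon=0$, they grow without bound while the input bound remains valid. The same phenomenon occurs in asymptotic funnel coupling [12].

### 3.3 Distributed Protocol Preserving the Average Dynamics

It is observed in [1, Section 4] that the final consensus trajectory is hard to identify. On undirected graphs, an edge-wise form of (6) leaves the dynamics of the average unchanged. Suppose that individual relative states are measured, and that the two ends of each edge share a clock $\tau_{ij}=\tau_{ji}=t+t_{ij}$ with $t_{ij}\in[0,T]$. Consider
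$$
u_i=\sum_ja_{ij}(t)\,\Phi_1(\tau_{ij},x_i-x_j). \tag{21}
$$

**Theorem 3** Suppose that Assumptions 1–4 hold with $a_{ij}=a_{ji}$, $G_1=\dots=G_N$ and all labels equal to $1$. Under (21), all maximal solutions are defined on $[0,\infty)$, and (14) and (15) hold for an integer $m$ depending only on $X$ and the data. The average $\bar x=\frac1N\sum_ix_i$ satisfies
$$
\dot{\bar x}=A\bar x+\frac1NB\sum_if_i(x,t). \tag{22}
$$

**Proof** In Step 1 of the proof of Theorem 1, apply Lemma 3 to each edge, with $z=x_i-x_j$ and $\tau=\tau_{ij}$. Summing with the weights $a_{ij}\le\bar a$ gives (17) and (18), with $k_{ij}=g_iU_m(\tau_{ij})/\psi_m(\tau_{ij})$ and bounds of the same form. Steps 2 and 3 apply unchanged. Since $\Phi_1$ is odd, $\sum_iu_i=0$, and (22) follows. ∎

**Remark 4** Let $\varepsilon=0$, and let $f_i=f_i(x_i,t)$ be globally Lipschitz in $x_i$, uniformly in $t$. Replacing each $x_i$ by $\bar x$ in (22) then causes an exponentially decaying error. Up to this error, $\bar x$ obeys the blended dynamics of [23].

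## 4 Model-Free Robust Leader-Follower Consensus with a Leader of Unknown Input

We now add to the followers (2) a leader
$$
\dot x_0=Ax_0+Bu_0(t), \tag{23}
$$
whose measurable input is unknown to all followers. In this section, $x$, $E$, $X$ and the sums in (3) include the index $0$. The leader anchors the common motion, so the uncertainties may grow faster than in Section 3.

**Assumption 5** The graph on the $N+1$ agents satisfies Assumption 2, and $a_{0j}\equiv0$ for all $j$.

**Assumption 6** There is an unknown $d\ge1$ such that $\|u_0(t)\|\le de^{dt}$ and $\|f_i(x,t)\|\le de^{dt}(1+\|x\|_\infty)^d$.

**Theorem 4** Suppose that Assumptions 1, 3, 5 and 6 hold, and let the followers use (6) with the amplitudes (4). Then all conclusions of Theorem 1 hold. In particular, for $\varepsilon=0$,
$$
\|x_i(t)-x_0(t)\|\le m!\,e^{-(\alpha+1/m)t},\qquad i=1,\dots,N .
$$

**Proof** Give the leader the label, matrix $G_1$ and clock of agent $1$, and put $f_0=u_0$. Since $z_0=0$ and $\Phi_\ell(\tau,0)=0$, the leader is then an agent of the form (2) under (6). We follow the proof of Theorem 1 with $N+1$ agents. Only Step 2 used Assumption 4, and we replace it as follows.

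From (23), $\|x_0(t)\|\le CXe^{Ct}$. On $[0,t^*]$, it follows that
$$
\|x\|_\infty\le\|x_0\|+2\,m!\le C\,m!\,e^{Ct},\qquad\|f_i\|\le C(m!)^de^{C_2t},\quad i=0,\dots,N,
$$
where $C_2$ depends only on the data. If $m\ge d+1$ and $\ln(1+\ln m)\ge C_2$, then $\|f_i\|\le CU/m$. This is the estimate needed in Step 3, and the bound on $\|x\|_\infty$ excludes finite escape. ∎

**Remark 5** Theorems 1 and 4 use the same protocol, so the agents need not know whether a leader is present. If $u_0$ is bounded and the $f_i$ satisfy the bound of Theorem 2, that theorem also applies, with the leader regarded as an agent.

## 5 Robustness to Bounded Non-matching Disturbances and Measurement Noise

Consider now
$$
\dot x_i=Ax_i+B[G_iu_i+f_i(x,t)]+\omega_i(t), \tag{24}
$$
and suppose that agent $i$ measures $z_i+w_i(t)$ in place of $z_i$.

**Assumption 7** The signals $\omega_i,w_i$ are measurable, and $\|\omega_i\|,\|w_i\|\le\upsilon$ for an unknown constant $\upsilon$.

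Exact consensus is no longer possible in general. Indeed, let $\omega_1\notin\operatorname{im}B$ be constant, let $\omega_2=0$, and choose $v$ with $v^TB=0$ and $v^T\omega_1\ne0$. If $x_1-x_2\to0$, the derivative of $v^T(x_1-x_2)$ tends to $v^T\omega_1$, a contradiction. We therefore take $\varepsilon>0$.

**Theorem 5** Let $\varepsilon\in(0,1]$ and suppose that Assumption 7 holds. Under their respective hypotheses, Theorems 1 and 2 remain valid for (24) with noisy measurements, provided that $X$ is replaced by
$$
X=1+\|x(0)\|_\infty+\upsilon/\varepsilon .
$$

**Proof** Choose $m$ as before, using the new $X$. From $(m-1)!\ge\upsilon/\varepsilon$ we obtain
$$
\upsilon\le m!\,\varepsilon/m\le\psi_m(\tau)/m,\qquad\tau\ge0 .
$$
Lemma 3 thus applies with $w=w_i$, and (17) and (18) hold with $\omega_i$ added.

In Step 2 of the proof of Theorem 1, the bound on $\dot Y$ increases by $2\max_i|\omega_i|\le C\psi/m\le CU/m$. This term is absorbed, so (19) is unchanged. In both proofs, $|\omega_i|\le C\psi/m$ meets the condition in (11) for a suitable $C_0$, and Lemma 4 applies as before. The bounded terms $\omega_i$ do not affect the arguments for global existence. ∎

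**Remark 6** Any fixed $\varepsilon\in(0,1]$ keeps the consensus error bounded, whatever the size of $\upsilon$. If $\upsilon\le\varepsilon$, then
$$
\limsup_{t\to\infty}E(x(t))\le C_\vartheta(2+\|x(0)\|_\infty)^{1+\vartheta}\varepsilon .
$$
For $\alpha=0$ only stabilizability is needed, whereas the existence condition given in [1, Section 5] is controllability. On the other hand, the ultimate bound in [1] is independent of the initial state, and the present one is not.

## 6 Examples

We check the hypotheses for generalizations of the two examples of [1]. No numerical simulations are reported.

**Example 1** Consider the mass-spring systems $M_i\ddot y_i+\kappa_iy_i=b_iu_i$, where $M_i>0$, $\kappa_i$ and $b_i\ne0$ are unknown and nonidentical. With $x_i=(y_i,\dot y_i)$, they have the form (2), where
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad G_i=\frac{b_i}{M_i},\qquad f_i=-\frac{\kappa_i}{M_i}y_i .
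$$
The pair $(A,B)$ is controllable. Theorem 1 thus gives exact consensus at any prescribed exponential rate on every graph satisfying Assumption 2. A common label suffices if the $b_i$ share one unknown sign, and distinct labels cover arbitrary signs.

**Example 2** Consider the Chua's circuits
$$
\dot x_{i1}=a_i[x_{i2}-x_{i1}-H_i(x_{i1})]+u_i,\qquad\dot x_{i2}=x_{i1}-x_{i2}+x_{i3},\qquad\dot x_{i3}=-bx_{i2},
$$
with unknown $a_i$ and a common unknown $b\ne0$. Let the leader be an unforced circuit with the usual piecewise linear characteristic. The followers may have any continuous $H_i$ of polynomial growth, such as cubic characteristics.

Take $B=(1,0,0)^T$, let the first row of $A$ be zero, and regard $a_i[\,\cdot\,]$ as $f_i$, or as $u_0$ for the leader. Then $(A,B)$ is controllable. The leader's vector field is globally Lipschitz, so $u_0$ is exponentially bounded. Under Assumption 5, Theorem 4 gives exact tracking at any prescribed exponential rate.

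## 7 Conclusion

This paper has constructed one smooth, memoryless, time-varying protocol that achieves exact exponential consensus for unknown stabilizable linear agents with heterogeneous matching uncertainties of linear growth. It uses only summed relative states and local clocks, and it works on all time-varying digraphs satisfying Assumption 2. Under the additional hypotheses stated above, the construction also gives linearly bounded inputs, preservation of the average dynamics, tracking under polynomial uncertainties, and bounded errors under non-matching disturbances and noise. It remains to be determined whether the labels can be dispensed with when the control directions differ, and how far the gains can be reduced when a rough model is available.
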